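# Minimax Learning of Concave Storage Dispatch, Uniformly in the Horizon, the Capacities and the Number of Devices

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well storage can be operated over $T$ periods when the exogenous information is known only through $K$ independent sample paths. Each period is a known concave dispatch problem that involves storage only through its net flows. Marginal prices lie in $[0,L]$, and the flows range over a box that contains zero and whose side lengths sum to at most $D$. The information process is arbitrary. It is aggregated into $S$ given labels, and $\beta$ measures, in total variation, how far the label is from being a sufficient state. We prove that the minimax loss per period, relative to the best nonanticipative policy, is of order $DL\min\{1,\sqrt{S/K}+\beta\}$. The upper bound holds with an absolute constant for every horizon, all capacities and any number of devices. For one device, we attain this rate within a factor $O((\log T)^{3/2})$ by a single backward sweep that solves at most $KT$ single-period problems and uses no grid, stepsize or exploration. For several devices, our algorithm is polynomial only at fixed accuracy. We also show that the usual one-step aggregated Bellman equation can forfeit almost all of the optimal value while $\beta$ tends to zero.

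---

We study how many scenarios are needed to learn a near-optimal policy for economic dispatch with grid-level storage. An hourly model of a year has 8,760 periods, and a seasonal reservoir holds thousands of hours of flow. The value of stored energy therefore depends on events thousands of periods away. An error bound that grows in proportion to either number says little about such a model.

Nascimento and Powell (2012), henceforth N&P, consider one storage device and a finite Markov information process $W_t$. Their SPAR-Storage algorithm learns the slopes of concave value functions while acting greedily. Under a technical condition, they prove that the slopes converge at states visited infinitely often and that the limiting decisions are optimal. They leave two practical questions open. First, they report good solutions after about 100 sample paths, on long horizons and with about 10,000 storage levels, but their theory gives no rate. Second, they must enumerate the values of $W_t$. They suggest aggregating or clustering those values, and leave the analysis aside.

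We address both questions for problems in which storage enters through bounded net flows and marginal prices are bounded. Let $D$ bound the total range of the flows in a period and let $L$ bound the marginal prices, so that $DL$ is the scale of what storage can earn in one period. Suppose that $W_t$ is mapped to one of $S$ fixed labels. The *defect* $\beta$, defined in section 1, measures the dependence between past and future that remains once the label is known. It is zero for a Markov chain labeled by its own state. Our main result is that the best worst-case loss attainable from $K$ sample paths is, up to absolute constants,

$$TDL\,\min\Big\{1,\ \sqrt{S/K}+\beta\Big\}.$$

When $\beta=0$, order $S/\varepsilon^2$ paths are thus necessary and sufficient for a loss of $\varepsilon DL$ per period. The sufficient number does not grow with the horizon, the capacities or the number of devices. For one device we give an algorithm that loses only a factor $O((\log T)^{3/2})$ and solves at most one dispatch problem per period and path. If $\beta=0$ and no label is rare, it also learns the marginal value of energy uniformly over all storage levels. Our algorithms are not SPAR-Storage, and we claim no rate for that method.

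The one-device results come from a different way to measure the error of a value function. A decreasing slope function is the survival function of a random storage level, which we call a threshold. Given any concave approximations, we move a threshold backward along the sample path, solving one dispatch problem per period. If its conditional law is close to the law that the approximations assert, the greedy policy is nearly optimal. This discrepancy enters the loss per period with no factor for the horizon or the capacity.

In general finite-horizon Markov decision processes, the number of episodes needed for a given accuracy per period grows linearly in $T$ (Domingues et al., 2021). For exogenous inputs, Liang et al. (2026) show that pure exploitation has regret $\tilde O(T^2S\sqrt K)$ in the tabular case, which corresponds to $\tilde O(T^2S^2/\varepsilon^2)$ paths. For stagewise independent noise and $d$ state variables, Leclère (2026) bounds the number of iterations of stochastic dual dynamic programming by $O(T\varepsilon^{-(d+1)})$, with a constant that grows with the diameter of the state space. Halman and Nannicini (2019) give a fully polynomial approximation scheme for scalar states and vector actions when the distributions are given.

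The closest statistical result is that of Xie, Ma and Xin (2024). They obtain a horizon-free generalization bound for single-item base-stock policies with bounded levels, under arbitrarily correlated demand. Their benchmark is the best policy in that class, which is optimal when demands are independent. Qin, Simchi-Levi and Zhu (2026) give further bounds for inventory models. Our benchmark is the best of all policies, and we allow general dispatch problems, long-duration storage, several devices and aggregated information.

Several of our tools have precedents.

- Adding inverse marginal value curves is the basis of the dual dynamic programming of Read and George (1990); see also Xu, Botterud and Korpås (2019). Proposition 1 is a probabilistic form of that recursion.
- Particles that move according to their rank were used by Bossy and Talay (1997) for Burgers' equation. Our pathwise bound is in the spirit of information relaxation (Brown, Smith and Sun, 2010).
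- Multi-step regression targets go back to Longstaff and Schwartz (2001), and Ludkovski and Maheshwari (2018) discuss them for storage. We arrange the targets in the binary tree used for private counting by Dwork et al. (2010) and Chan, Shi and Song (2011).
- For several devices we run a gradient method at every history, following Zhang and Jaillet (2025) and Cetin, Chen and Goldberg (2025). Their methods make a number of calls to a conditional simulator that is exponential in a power of $1/\varepsilon$. Ours uses only the $K$ given paths.

Section 1 gives the model. Section 2 represents the optimal value functions by thresholds and proves the error bound. Section 3 presents the one-device algorithm, and section 4 analyzes it. Section 5 proves the minimax theorem for any number of devices. Section 6 summarizes. The lemmas are proved in the appendix.

## 1 The model

In period $t=1,\dots,T$, with $T\ge2$, we observe $W_t$ and choose a dispatch vector $x_t$. The process $W=(W_1,\dots,W_T)$ takes values in standard Borel spaces and has an arbitrary law $\mathbb P$, which our decisions do not affect. Let $\mathcal F_t=\sigma(W_1,\dots,W_t)$.

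There are $d$ devices, with capacities $B_1,\dots,B_d$. If $u_t$ is the vector of net additions to storage, the post-decision levels satisfy

$$R_t=R_{t-1}+u_t\in\prod_i[0,B_i],$$

where $R_0$ is given. Optimizing over the rest of the dispatch gives the contribution

$$C_t(u)=\max\{c_t(W_t)x:\ x\in\mathcal X_t(W_t),\ A^Sx=u\},$$

where $\mathcal X_t$ is a polytope and $A^S$ extracts the storage flows. Energy left at the end is worth $V_T(R_T)$, which may depend on $W_T$. We suppress the dependence on $W_t$ and assume that all data are jointly measurable. We use only the following properties.

**(A1)** The feasible net additions form a closed box $U_t=U_t(W_t)$ that contains $0$. Its $i$th side has length at most $D_i$. We put $D=\sum_iD_i$.

**(A2)** The function $C_t$ is concave on $U_t$, and raising one coordinate by $h>0$ lowers it by an amount in $[0,Lh]$. The function $V_T$ is concave, and raising one coordinate by $h>0$ raises it by an amount in $[0,Lh]$.

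These assumptions allow transmission limits, conversion losses, discounting and natural inflows that can be spilled, provided that marginal prices stay in $[0,L]$. They exclude contributions that depend on the storage level itself, such as head effects, and they exclude self-discharge. Subtracting constants, we take $C_t(0)=V_T(0)=0$.

A policy $\pi$ selects a feasible, $\mathcal F_t$-measurable $u_t$ in each period. Its value is

$$F^\pi=\mathbb E\Big[\sum_{t=1}^TC_t(u_t)+V_T(R_T)\Big],\qquad F^*=\sup_\pi F^\pi .$$

A learner knows how $C_t$, $U_t$ and $V_T$ depend on the information, but does not know $\mathbb P$. It receives independent paths $W^1,\dots,W^K$ and returns a policy $\hat\pi$, possibly at random. Its *loss* is $F^*-\mathbb EF^{\hat\pi}$.

The learner is also given labels $Z_t=\varphi_t(W_t)\in\{1,\dots,S\}$. No label is needed at time $T$, so we take $Z_T$ constant. Let $\mathbb Q_t$ be the law of a path obtained by drawing $Z_t$, and then drawing the past $W_{\le t}$ and the future $W_{>t}$ independently from their conditional laws given $Z_t$. The *defect* is $\beta=\max_t\beta_t$, where $\beta_T=0$ and

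$$\beta_t=d_{TV}(\mathbb P,\mathbb Q_t)=\mathbb E\,d_{TV}\big(\mathbb P(W_{>t}\in\cdot\mid\mathcal F_t),\ \mathbb P(W_{>t}\in\cdot\mid Z_t)\big).\tag{1}$$

Independent inputs have $\beta=0$ with $S=1$. Inputs modulated by an observed $S$-state Markov chain also have $\beta=0$, even if they are continuous. If $W$ is Markov with kernels that are $\Lambda$-Lipschitz in total variation, and the labels are cells of diameter $h$, then $\beta\le\Lambda h$. This holds because the futures from two states are exactly as far apart as their first steps.

Table 1 compares our setting with that of N&P.

| | N&P | This paper |
|---|---|---|
| Devices | One | One (sections 2–4); any number (section 5) |
| Storage enters through | Right hand sides and net flow | Net flows and capacities only |
| Information | Finite Markov chain | Any process, with $S$ labels and defect $\beta$ |
| Storage levels | Discrete | Continuous |
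| Guarantee | Asymptotic, under a technical condition | Finite sample, with a matching lower bound |

*Table 1: The two settings.*

## 2 The Optimal Value Functions

In sections 2–4 there is one device, of capacity $B$. We measure money so that $L=1$, and restore $L$ in the statements of theorems 2 and 3. We write $[x]$ for the point of $[0,B]$ nearest to $x$, and $\|\cdot\|$ for the supremum norm.

A *slope function* is a right-continuous, nonincreasing function $v$ that equals $1$ on $(-\infty,0)$ and $0$ on $[B,\infty)$. To *draw $\rho$ from $v$* means that $\mathbb P(\rho>r)=v(r)$ for all $r$. In that case

$$\int_0^Rv(r)\,dr=\mathbb E\min(R,\rho),\qquad 0\le R\le B.\tag{2}$$

Up to an additive constant, these are exactly the concave, nondecreasing, 1-Lipschitz functions on $[0,B]$.

For a price $\theta\in[0,1]$, let

$$s_t(\theta)=\text{the smallest maximizer of }C_t(u)+\theta u\text{ over }U_t.\tag{3}$$

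This is the dispatch problem with stored energy valued at $\theta$. The function $s_t$ is nondecreasing. Given a concave function $V$ of the form (2), the *greedy decision* at level $R$ is the smallest maximizer of $C_t(u)+V(R+u)$ over all $u\in U_t$ with $R+u\in[0,B]$.

**Lemma 1.** *Fix $t$ and $W_t$.*

*(i) Let $\rho$ maximize $V(y)-\theta y$ over $[0,B]$, and let $s=s_t(\theta)$. For every $R\in[0,B]$ and every feasible $u$,*

$$\min(R+u,\rho)\le\min(R,[\rho-s])+\max(u,s)+\min(\rho-s,0),\tag{4}$$

*with equality if $u$ is the greedy decision.*

*(ii) If $\theta$ is random and $|\mathbb P(\theta\le y)-y|\le e$ for all $y\in[0,1]$, then $u\mapsto C_t(u)+\mathbb E\max(u,s_t(\theta))$ is $e$-Lipschitz on $U_t$.*

The optimal post-decision value functions are $V_T^*=V_T$ and

$$V_{t-1}^*(R)=\mathbb E\Big[\max_u\{C_t(u)+V_t^*(R+u)\}\Bigm|\mathcal F_{t-1}\Big].$$

**Proposition 1.** *Each $V_t^*$ has a slope function $v_t^*$. Let $z_t(\theta)=\min\{r\ge0:v_t^*(r)\le\theta\}$, and let $\Theta$ be uniform on $[0,1]$ and independent of $W$. Then*

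$$v_{t-1}^*(r)=\mathbb P\big(z_t(\Theta)-s_t(\Theta)>r\mid\mathcal F_{t-1}\big),\qquad0\le r<B.\tag{5}$$

**Proof:** We use backward induction, starting from (A2). Condition on $\mathcal F_t$. The variable $\rho=z_t(\Theta)$ is a draw from $v_t^*$, and it maximizes $V_t^*(y)-\Theta y$. Let $u$ be greedy at $R$ and let $s=s_t(\Theta)$. By (2) and lemma 1(i),

$$C_t(u)+V_t^*(R+u)=\big\{C_t(u)+\mathbb E\max(u,s)\big\}+\mathbb E\min(R,[\rho-s])+\text{constant}.$$

The term in braces does not depend on $u$, by lemma 1(ii) with $e=0$. Taking the expectation given $\mathcal F_{t-1}$ and using (2) proves both claims. ∎

Now let $\bar v_1,\dots,\bar v_T$ be any slope functions such that $\bar v_t$ is $\mathcal F_t$-measurable and $\bar v_T=v_T^*$. Let $\bar V_t(R)=\int_0^R\bar v_t$, and let $\bar\pi$ be the policy that is greedy for these functions. Let $\zeta_1,\dots,\zeta_T$ be uniform on $[0,1]$, independent of each other and of everything else.

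The *threshold process* runs backward in time. Given $W$, draw $\rho_T$ from $\bar v_T$, and set

$$\theta_t=(1-\zeta_t)\,\bar v_t(\rho_t)+\zeta_t\,\bar v_t(\rho_t-),\qquad\rho_{t-1}=[\rho_t-s_t(\theta_t)].\tag{6}$$

Thus we read the price at the threshold, dispatch at that price, and undo the resulting flow. The level $\rho_t$ maximizes $\bar V_t(y)-\theta_ty$. A strictly higher threshold never receives a higher price, whatever the values of $\zeta_t$. In particular, for fixed $W$ and $\zeta_t$, the map $\rho_t\mapsto\rho_{t-1}$ is nondecreasing.

Define

$$\ell_t(r)=\mathbb P(\rho_t>r\mid\mathcal F_t),\qquad e_t=\|\ell_t-\bar v_t\|.\tag{7}$$

We call $e_t$ the *calibration error*. Note that $e_T=0$.

**Lemma 2.** *For all $y\in[0,1]$, $|\mathbb P(\theta_t\le y\mid\mathcal F_t)-y|\le e_t$.*

**Theorem 1.** *Assume (A1) and (A2) with $d=1$. For any information process and any approximations as above,*

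$$\text{(a)}\quad F^*-F^{\bar\pi}\le D\sum_{t=1}^T\mathbb Ee_t,\qquad\qquad\text{(b)}\quad\|\bar v_t-v_t^*\|\le2\,\mathbb E\Big[\max_{t\le\tau\le T}e_\tau\Bigm|\mathcal F_t\Big].$$

**Proof:** (a) Let a policy $\pi$ have flows $u_t$ and levels $R_t$, and write $s_t$ for $s_t(\theta_t)$. Summing (4) over $t$ gives

$$\min(R_T,\rho_T)\le\sum_t\max(u_t,s_t)+\Big\{\min(R_0,\rho_0)+\sum_t\min(\rho_t-s_t,0)\Big\}.$$

Equality holds for the flows $\bar u_t$ of $\bar\pi$. The term in braces is the same for every policy. By (2), the left side has expectation $\mathbb EV_T(R_T)$. Therefore

$$F^\pi-F^{\bar\pi}\le\sum_t\mathbb E\big[h_t(u_t)-h_t(\bar u_t)\big],\qquad h_t(u)=C_t(u)+\mathbb E[\max(u,s_t)\mid\mathcal F_t].$$

By lemmas 2 and 1(ii), $h_t$ is $e_t$-Lipschitz. Since $|u_t-\bar u_t|\le D$, part (a) follows.

(b) Let $\delta_t=\|\ell_t-v_t^*\|$, so that $\delta_T=0$. Fix $r\in[0,B)$, condition on $\mathcal F_t$, and put

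$$q=\mathbb P(\rho_t-s_t(\theta_t)>r),\qquad q^*=\mathbb P(z_t(\Theta)-s_t(\Theta)>r).$$

A higher threshold never receives a higher price. Hence, of an event that bounds $\rho_t$ from below and an event that bounds $\theta_t$ from above, one contains the other. Also, $z_t-s_t$ is nonincreasing.

If $q^*<y\le1$, then $z_t(y)-s_t(y)\le r$. The event defining $q$ is then contained in $\{\rho_t>z_t(y)\}\cup\{\theta_t\le y\}$. Since $v_t^*(z_t(y))\le y$, lemma 2 gives $q\le y+\max(\delta_t,e_t)$.

If $0\le y<q^*$, then $z_t(y)-s_t(y)>r$. The event defining $q$ then contains $\{\rho_t\ge z_t(y)\}\cap\{\theta_t\le y\}$. Since $v_t^*(z_t(y)-)\ge y$, we get $q\ge y-\max(\delta_t,e_t)$.

It follows that $|q-q^*|\le\max(\delta_t,e_t)$. By (5) and (6),

$$\delta_{t-1}\le\mathbb E[\max(\delta_t,e_t)\mid\mathcal F_{t-1}].$$

Induction gives $\delta_t\le\mathbb E[\max_{\tau>t}e_\tau\mid\mathcal F_t]$ for $t<T$. Finally, $\|\bar v_t-v_t^*\|\le e_t+\delta_t$. ∎

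Theorem 1 reduces the control problem to estimating the conditional distribution of a scalar in each period. The conditioning variables are exogenous, so their distribution does not depend on the policy. A single draw of $\rho_t$ gives an observation of $\ell_t$ at every storage level.

## 3 The Threshold-Storage Algorithm

The law of $\rho_t$ depends only on $\bar v_{t+1},\dots,\bar v_T$. We could therefore work backward, and take $\bar v_t$ to be the empirical survival function of thresholds simulated on fresh paths. That would require a new set of paths for every period. Reusing the same paths would make the thresholds depend on approximations fitted to those very paths.

We avoid both difficulties by restarting the threshold at dyadic times. For $t<T$, let $2^{\nu(t)}$ be the largest power of two that divides $T-t$, and put

$$t^+=t+2^{\nu(t)},\qquad J=\lceil\log_2T\rceil .$$

Then $0\le\nu(t)<J$. The number $T-t^+$ is obtained from $T-t$ by deleting the lowest one in its binary expansion, so the sequence $t,t^+,t^{++},\dots$ reaches $T$ in at most $J$ steps. The intervals $[t,t^+]$ that share a value of $\nu(t)$ are disjoint. Figure 1 gives the algorithm, for $K\ge J$.

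> **STEP 0:** Divide the paths into batches $0,\dots,J-1$, each of size $k=\lfloor K/J\rfloor$. Set $\bar v_T=v_T^*$, the known terminal slope function.
>
> **Do for** $t=T-1,\dots,1$:
>
> - **STEP 1:** For each path $n$ in batch $\nu(t)$:
>   - **STEP 1a:** Draw a threshold from $\bar v_{t^+}$, evaluated on path $n$.
>   - **STEP 1b:** Apply (6) along path $n$ in periods $t^+,\dots,t+1$, using new uniform variables. Call the result $\hat\rho_t^n$.
> - **STEP 2:** For each label $z$, consider the paths in the batch with $Z_t^n=z$. Let $\bar v_t(r,z)$ be the fraction of them with $\hat\rho_t^n>r$. If there are none, use any slope function.
>
> **STEP 3:** Return the policy $\bar\pi$ that is greedy for $\bar v_t=\bar v_t(\cdot,Z_t)$, $t<T$, and for $\bar v_T$.

*Figure 1: Threshold-Storage Algorithm.*

Each period of each path is processed at most once, so the algorithm solves problem (3) at most $KT$ times. Apart from the draws and price evaluations at time $T$, the remaining work is sorting and binary search, which take $O(KT\log(2K))$ operations. The functions built for period $t$ have at most $k$ breakpoints in total. The paths do not depend on decisions, so they can be recorded under any operating policy and no exploration is needed.

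## 4 Convergence Analysis

We prove two results about the algorithm. Theorem 2 bounds the error in the slopes at all storage levels, when $\beta=0$ and no label is rare. Theorem 3 bounds the loss of the policy without either restriction.

### 4.1 Outline of the Convergence Proofs

By theorem 1, it suffices to bound the calibration errors. Monotone maps do not increase the supremum distance between survival functions. The calibration error at $t$ is therefore at most the error at $t^+$ plus the error made in passing from $t^+$ to $t$. We show that this last error is $O(\sqrt{S/k}+\beta)$, however long the interval is. Each period inherits at most $J$ such errors.

### 4.2 Technical Elements

Hold the output of the algorithm fixed, and let $W$ be a new, independent path. Define $e_t$ on this path by (7). Let $\tilde\rho_t$ be the result of applying STEPS 1a and 1b to the new path. The *local error* is

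$$\epsilon_t=\sup_r\big|\mathbb P(\tilde\rho_t>r\mid\mathcal F_t)-\bar v_t(r,Z_t)\big|.$$

**Lemma 3.** *For $t<T$, $e_t\le\epsilon_t+\mathbb E[e_{t^+}\mid\mathcal F_t]$.*

**Lemma 4.** *For $t<T$, averaging over both the training and the new path,*

$$\mathbb E\epsilon_t\le6\sqrt{S/k}+\beta_t+2\beta_{t^+}.$$

**Lemma 5.** *Suppose that $\beta=0$ and that, in every period, each label has probability zero or at least $\lambda$. Fix $t<T$ and $a\in(0,1]$. Outside an event of training probability at most $(12S/a)\exp(-k\lambda a^2/5)$, we have $\epsilon_t\le5a$ almost surely.*

### 4.3 Uniform convergence of the slopes

**Theorem 2.** *Assume (A1) and (A2) with $d=1$, and let $K\ge J$. Suppose that $\beta=0$ and that, in every period, each label has probability zero or at least $\lambda$. For $a\in(0,1]$, with probability at least*

$$1-(12ST/a)\exp(-k\lambda a^2/5),$$

*the slopes produced by the algorithm satisfy $\|\bar v_t-v_t^*\|\le10JaL$ for all $t$ and almost every information path.*

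**Proof:** By lemma 5 and a union bound, $\epsilon_t\le5a$ for all $t<T$ with the stated probability. Applying lemma 3 at most $J$ times gives $e_t\le5Ja$. The result follows from theorem 1(b). ∎

### 4.4 Optimality of the Decisions

**Theorem 3.** *Assume (A1) and (A2) with $d=1$, and let $K\ge J=\lceil\log_2T\rceil$. For any information process, any labels and any capacity, the algorithm solves at most $KT$ single-period problems and returns a policy with*

$$F^*-\mathbb EF^{\bar\pi}\le TDL\Big(5J^{3/2}\sqrt{S/K}+\tfrac32J\beta\Big).\tag{8}$$

**Proof:** Let $b(j)$ be the number of ones in the binary expansion of $j$. Lemmas 3 and 4 give

$$\mathbb Ee_t\le b(T-t)\big(6\sqrt{S/k}+3\beta\big).$$

Each of the $J$ binary digits equals one for at most half of the integers $0,\dots,T-1$. Hence $\sum_tb(T-t)\le TJ/2$. Apply theorem 1(a) conditionally on the training, and use $k\ge K/(2J)$. ∎

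The last term in (8) depends on the use of multi-step targets. The usual way to aggregate is to index a one-step update by the label. The fixed point of such an update solves

$$\bar V_{t-1}(R,z)=\mathbb E\Big[\max_u\{C_t(u)+\bar V_t(R+u,Z_t)\}\Bigm|Z_{t-1}=z\Big],\qquad\bar V_T=V_T.\tag{9}$$

This equation can give a very poor policy even with unlimited data.

**Proposition 2.** *For every $T\ge2$ there is a one-device instance with $D=L=1$, a Markov chain on at most four states, two labels and $\beta\le T^{-1/2}$, in which $F^*=T/8$ but the policy that is greedy for (9) earns at most $(\sqrt T+1)/8$.*

**Proof:** Let $Y\in\{0,1\}$ be a fair coin, and let $\eta=1/(2\sqrt T)$. For $t<T$, let $W_t=(Y,Z_t)$, where the label $Z_t\in\{0,1\}$ is $Y$ flipped independently with probability $\eta$. Let $W_T=Y$. By (1), $\beta_t=2\eta(1-\eta)\le T^{-1/2}$ for $t<T$.

Take $R_0=0$, $B=T$, $U_t=[0,1]$, $C_t(u)=-3u/4$ and $V_T(R)=YR$. The capacity never restricts a decision. A purchase in any one period earns at most $\mathbb E(Y-3/4)^+=1/8$. Buying exactly when $Y=1$ attains this bound, so $F^*=T/8$.

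By induction, the solution of (9) is affine in $R$ on $[0,t]$. At time $T-1$ its slope differs from $1/2$ by $(1-2\eta)/2$. Each further step backward multiplies the difference by $(1-2\eta)^2$. The slope at time $t<T$ is therefore at most $\frac12+\frac12e^{-2\eta(T-t)}$. This is less than $3/4$ when $T-t\ge\sqrt T$, so the greedy policy buys in at most $\sqrt T+1$ periods. ∎

On this instance, the aggregation term in (8) is only $O(\sqrt T\log T)$.

## 5 Several Devices and the Minimax Rate

We return to general $d$ and $L$.

**Theorem 4.** *Fix $T\ge2$, $d$, $D_1,\dots,D_d$, $L$, $S$, $K\ge1$ and $\beta\in[0,1]$. Let $m=\min\{1,\sqrt{S/K}+\beta\}$. Consider all instances that satisfy (A1) and (A2) and have $S$ labels and defect at most $\beta$.*

*(a) There is a learner whose loss is at most $5\,TDL\,m$ on every such instance, whatever the capacities. More precisely, let $1\le k\le K/S$ be an integer. Then $kS$ paths suffice for a loss of at most $TDL(3/\sqrt k+2\beta)$. The resulting policy can be run along a path with at most $(ST+2)^k$ supergradient evaluations of the contribution functions.*

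*(b) Every learner has loss at least $TDL\,m/300$ on some such instance, with capacities $B_i=D_i/2$.*

Taking $k$ of order $\varepsilon^{-2}$, the number of evaluations in (a) is polynomial in $S$ and $T$ for fixed $\varepsilon$ and does not depend on $d$. It is exponential in $\varepsilon^{-2}$.

The proof of (a) uses a pathwise inequality in place of lemma 1. A *plan* $u$ assigns a vector $u_t\in U_t$ to every possible history $(w_1,\dots,w_t)$, without regard to the capacities. We execute it by clipping each coordinate of $R_{t-1}+u_t$ to $[0,B_i]$. Each executed flow lies between zero and the planned flow, so it is feasible by (A1).

By (A2), $C_t$ has a supergradient $g_t\in[-L,0]^d$ at $u_t$, and $V_T$ has a supergradient $\mu_{T+1}\in[0,L]^d$ at $R_T$. At boundary points these are obtained as limits from the relative interior. Fix measurable choices. Working backward along a path, let

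$$\mu_{t,i}=\begin{cases}L,&R_{t-1,i}+u_{t,i}<0,\\0,&R_{t-1,i}+u_{t,i}>B_i,\\\mu_{t+1,i},&\text{otherwise,}\end{cases}\qquad\gamma_t(u;W)=g_t+\mu_t\in[-L,L]^d.$$

**Lemma 6.** *On every path, the total contribution of any feasible flows $u^*$ exceeds that of the executed plan $u$ by at most $\sum_t\gamma_t(u;W)\cdot(u_t^*-u_t)$.*

**Proof of theorem 4(a):** We use $k$ rounds of $S$ paths each, starting from the plan $u^1=0$. Fix $t$ and a history $h=(w_1,\dots,w_t)$ with label $z=\varphi_t(w_t)$. Let $N_j(z)$ count the paths of round $j$ with $Z_t^n=z$. Attach the future of each such path to $h$, and put

$$\Gamma^j_t(h)=\sum_{n\text{ in round }j:\ Z_t^n=z}\gamma_t\big(u^j;(h,W^n_{>t})\big).$$

Let $u^{j+1}_{t,i}(h)$ be the projection of $u^j_{t,i}(h)+\alpha_{j,i}\Gamma^j_{t,i}(h)$ on the $i$th side of $U_t$, where

$$\alpha_{j,i}=\frac{D_i}{L\sqrt{A_j(z)}},\qquad A_j(z)=\sum_{l\le j}N_l(z)^2.$$

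No step is taken while $A_j(z)=0$. The learner executes one of $u^1,\dots,u^k$, chosen uniformly at random.

Let $u^*$ be any policy. The projected gradient inequality for nonincreasing stepsizes (Zinkevich, 2003) bounds $\sum_j\Gamma^j_{t,i}(u^*_{t,i}-u^j_{t,i})$ by $D_i^2/(2\alpha_{k,i})+\frac12\sum_j\alpha_{j,i}(\Gamma^j_{t,i})^2$. We have $|\Gamma^j_{t,i}|\le LN_j$ and $\sum_jN_j^2/\sqrt{A_j}\le2\sqrt{A_k}$. Summing over $i$ gives, for every $h$,

$$\sum_{j=1}^k\Gamma_t^j(h)\cdot\big(u_t^*(h)-u_t^j(h)\big)\le\tfrac32DL\sqrt{A_k(z)}.\tag{10}$$

Integrate (10) over $h$ with respect to $\mathbb P(W_{\le t}\in\cdot\mid Z_t=z)$, sum over $z$, and take expectations. The paths of round $j$ are independent of $u^j$. Giving such a path a new past, drawn conditionally on its label, produces the law $\mathbb Q_t$. The left side therefore becomes

$$S\sum_{j=1}^k\mathbb E\int\gamma_t(u^j;w)\cdot(u_t^*-u_t^j)\,\mathbb Q_t(dw).$$

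For the right side, write $p_z=\mathbb P(Z_t=z)$. Then

$$\sum_z\mathbb E\sqrt{A_k(z)}\le\sum_z\sqrt{k(S^2p_z^2+Sp_z)}\le2S\sqrt k.$$

So the average over $j$ of the expected integrals is at most $3DL/\sqrt k$. The integrand lies in $[-DL,DL]$, and replacing $\mathbb Q_t$ by $\mathbb P$ adds at most $2DL\beta$. Summing over $t$ and applying lemma 6 gives the bound $TDL(3/\sqrt k+2\beta)$.

Lemma 6 also shows that every plan has loss at most $TDL$. Use the zero plan if $K<S$, and take $k=\lfloor K/S\rfloor\ge K/(2S)$ otherwise. The loss is then at most $5\,TDL\,m$.

The plans are evaluated recursively, only at the histories where they are needed. Let $M_j$ be the number of supergradients needed to compute $u^l$ and $\gamma(u^l;\cdot)$ for all $l\le j$ along one path. Then $M_1=T$ and $M_{j+1}\le M_j+STM_j+T$. Hence $M_k\le(ST+2)^k$. ∎

**Proof of theorem 4(b):** We use Assouad's method (see Tsybakov, 2009). Let $R_0=0$, $B_i=D_i/2$ and $U_t=\prod_i[-B_i,B_i]$, so that every level can be reached in one period. All devices trade at a common price $P_t$, and the terminal price is $P_{T+1}=L/2$. If $Q_t\in[0,D/2]$ is the total amount stored, the total contribution is $\sum_tQ_t(P_{t+1}-P_t)$. Each term can be optimized separately, so the loss is a sum of nonnegative losses, one for each period.

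Fix an integer $M$ and a number $0\le\Delta\le1/4$ with $\Delta^2\le M/(32K)$. The periods form $\lfloor T/2\rfloor$ independent pairs. In the first period of pair $j$, the price is $L/2$ and the information is a uniform variable $X_j\in\{1,\dots,M\}$. In the second, the information is $Y_j\in\{0,1\}$ and the price is $LY_j$, where

$$\mathbb P(Y_j=1\mid X_j=x)=\tfrac12+\sigma_{j,x}\Delta,\qquad\sigma_{j,x}=\pm1.$$

An unpaired last period has price $L/2$. Given $X_j=x$, the loss in the first period $t$ of the pair is $L\Delta(D/2-Q_t)$ if $\sigma_{j,x}=1$, and $L\Delta Q_t$ otherwise.

Draw the signs independently and uniformly. Changing $\sigma_{j,x}$ changes the law of the training data by a relative entropy of

$$\frac KM\,2\Delta\ln\frac{1+2\Delta}{1-2\Delta}\le\frac{16K\Delta^2}M\le\frac12.$$

By Pinsker's inequality, the total variation distance is at most $1/2$. The sign does not affect the new path before $Y_j$ is observed. Averaged over its two values, the loss in period $t$ is therefore at least $\frac12\cdot L\Delta\cdot\frac D2\cdot\frac12$. Since $\lfloor T/2\rfloor\ge T/3$, some choice of signs gives a total loss of at least $TDL\Delta/24$.

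We apply this construction twice.

- Take $M=S$ and $\Delta=\min\{1/4,\sqrt{S/(32K)}\}$. Use the label $X_j$ in the first period of pair $j$, and constant labels elsewhere. The defect is zero.
- Take $M=2K$ and $\Delta=\min\{1/4,\beta\}$, with constant labels. By (1), the defect is $\max_j\Delta\,\mathbb E|\sigma_{j,X_j}-\mathbb E\sigma_{j,X_j}|\le\Delta\le\beta$, where the expectations are over $X_j$.

The larger of the two values of $\Delta$ is at least $m/12$, which proves (b). ∎

## 6 Summary

For concave dispatch problems with bounded prices and bounded net flows, the minimax loss per period from $K$ sample paths is of order $DL\min\{1,\sqrt{S/K}+\beta\}$. A longer horizon, larger reservoirs and additional devices do not increase the number of paths needed for a given accuracy on the scale $DL$. They also need not magnify the error caused by a fixed aggregation of the information, although the one-step Bellman equation can magnify it severely.

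For one device, the optimal slopes describe the law of a threshold that moves backward along the sample path. Estimating that law on dyadic intervals attains the minimax rate within a factor $O((\log T)^{3/2})$, with at most one dispatch problem per period and path. We have not shown that the logarithms can be removed at the same cost. Nor have we obtained, for several devices, a running time that is polynomial in the inverse accuracy.

## Appendix

### Notation

- $v_t^*$, $\bar v_t$: optimal and approximate slope functions.
- $s_t(\theta)$: net addition to storage at price $\theta$.
- $\rho_t$, $\theta_t$: the threshold and its price.
- $\ell_t$: conditional survival function of $\rho_t$.
- $\hat\rho_t^n$, $\tilde\rho_t$: thresholds restarted at $t^+$, on a training path and on a new path.
- $e_t$, $\epsilon_t$: calibration error and local error.

### Proof of Lemma 1

(i) For $R\in[0,B]$ and any real $x$, we have $\min(R,x)=\min(R,[x])+\min(x,0)$. With $x=\rho-s$, inequality (4) therefore reads

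$$\min(R+u,\ x+s)\le\min(R,x)+\max(u,s),$$

which always holds. If $u\ge s$ and $R+u\le\rho$, both sides equal $R+u$. If $u\le s$ and $R+u\ge\rho$, both sides equal $\rho$. It remains to show that the greedy decision falls into one of these cases.

Up to a constant, the greedy objective is

$$\{C_t(u)+\theta u\}+\{V(R+u)-\theta(R+u)\}.$$

Both terms are concave. They are maximized at $u=s$ and at $R+u=\rho$, respectively. If $u>s$ and $R+u>\rho$, a small decrease in $u$ is feasible and lowers neither term, so $u$ is not the smallest maximizer. If $u<s$ and $R+u<\rho$, a small increase in $u$ is feasible. It does not lower the second term, and it strictly raises the first because $s$ is the smallest maximizer in (3). So $u$ is not a maximizer.

(ii) The function is Lipschitz, so it suffices to bound its right derivative. Let $u$ lie below the upper end of $U_t$, and let $-y$ be the right derivative of $C_t$ at $u$. Then $y\in[0,1]$, and $s_t(\theta)\le u$ if and only if $\theta\le y$. The right derivative in question is $\mathbb P(\theta\le y)-y$, whose absolute value is at most $e$. ∎

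### Proof of Lemma 2

The case $y=1$ is immediate. For $y<1$, let $x=\min\{r:\bar v_t(r)\le y\}$. Write

$$y=(1-\kappa)\bar v_t(x)+\kappa\bar v_t(x-),\qquad\kappa\in[0,1],$$

taking $\kappa=1$ if $\bar v_t$ is continuous at $x$. If $\rho_t<x$, then $\theta_t>y$. If $\rho_t>x$, then $\theta_t\le y$. If $\rho_t=x$, then $\theta_t\le y$ with probability $\kappa$. Hence

$$\mathbb P(\theta_t\le y\mid\mathcal F_t)=(1-\kappa)\ell_t(x)+\kappa\ell_t(x-),$$

which is within $e_t$ of $y$. ∎

### Proof of Lemma 3

Construct $\rho_t$ and $\tilde\rho_t$ with the same variables $\zeta_{t+1},\dots,\zeta_{t^+}$. Condition on these variables and on $\mathcal F_{t^+}$. The steps (6) from $t^+$ to $t$ then compose to a fixed nondecreasing map. The starting points that it sends above $r$ form the intersection of $[0,B]$ with an open or closed half-line.

For $\rho_t$ the starting point is drawn from $\ell_{t^+}$, and for $\tilde\rho_t$ it is drawn from $\bar v_{t^+}$. The conditional probabilities of $\{\rho_t>r\}$ and $\{\tilde\rho_t>r\}$ thus differ by at most $e_{t^+}$. Take expectations given $\mathcal F_t$, and apply the triangle inequality. ∎

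### Proof of Lemma 4

Write $\tau=t^+$, and number the paths of batch $\nu(t)$ from $1$ to $k$. Let $\mathcal G$ be generated by the other batches, the random numbers used before the algorithm reaches period $t$, and the pairs $(Z_\tau^n,W^n_{>\tau})$ for $n\le k$. Earlier uses of this batch involve only periods from $t+2^{\nu(t)+1}>\tau$ onward. The approximations for periods after $t$ are therefore $\mathcal G$-measurable.

Let $p_z=\mathbb P(Z_t=z)$, and define

$$H(z,r)=\mathbb P(Z_t=z,\ \tilde\rho_t>r\mid\mathcal G),\qquad\hat H(z,r)=\frac1k\sum_{n=1}^k1\{Z_t^n=z,\ \hat\rho_t^n>r\}.$$

For such functions, write $\|H\|_*=\sum_z\sup_r|H(z,r)|$. We compare $\hat H$ with $H$ in three steps.

*Removing the dependence on the future.* The laws $\mathbb P$ and $\mathbb Q_\tau$ give the same distribution to $(Z_\tau,W_{>\tau})$. Use a maximal coupling conditionally on this pair, independently for each $n$. This produces a path with law $\mathbb Q_\tau$ that shares $(Z^n_\tau,W^n_{>\tau})$ with $W^n$, and equals $W^n$ with probability $1-\beta_\tau$. Let $H'$ be $\hat H$ computed from these paths, with the same approximations and random numbers. Changing one path changes $\hat H$ by at most $2/k$ in norm, so

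$$\mathbb E\|\hat H-H'\|_*\le2\beta_\tau.\tag{11}$$

Given $\mathcal G$, the coupled paths up to time $\tau$ are independent, and the $n$th has law $\mathbb P(W_{\le\tau}\in\cdot\mid Z_\tau=Z^n_\tau)$.

*The conditional mean.* Let $\bar H=\mathbb E[H'\mid\mathcal G]$ and

$$q_y(z,r)=\mathbb P(Z_t=z,\ \tilde\rho_t>r\mid Z_\tau=y,\ \mathcal G).$$

Let $f_y$ and $\hat f_y$ be the probability and the batch frequency of label $y$ at time $\tau$. Then

$$H=\sum_yf_yq_y,\qquad\bar H=\sum_y\hat f_yq_y,\qquad\|q_y\|_*=1.\tag{12}$$

It follows that

$$\mathbb E\|\bar H-H\|_*\le\sum_y\sqrt{f_y/k}\le\sqrt{S/k}.\tag{13}$$

*The fluctuation.* Fix $z$, and let $N_z$ count the coupled paths with label $z$ at time $t$. Given $\mathcal G$, the summands of $H'$ are independent. By symmetrization, $\mathbb E\sup_r|H'(z,r)-\bar H(z,r)|$ is at most $2/k$ times the expected supremum of the absolute value of the same sum of indicators with independent random signs. After sorting the thresholds, that supremum is at most the largest absolute partial sum of $N_z$ signs. By Doob's $L^2$ inequality, its mean over the signs is at most $2\sqrt{N_z}$. Since $\mathbb EN_z=kp_z$,

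$$\mathbb E\|H'-\bar H\|_*\le4\sum_z\sqrt{p_z/k}\le4\sqrt{S/k}.\tag{14}$$

Now let $\hat p_z$ be the batch frequency of $z$ at time $t$. We have $\hat H(z,r)=\hat p_z\bar v_t(r,z)$, including when $\hat p_z=0$. For $p_z>0$, therefore,

$$p_z\sup_r\Big|\bar v_t(r,z)-\frac{H(z,r)}{p_z}\Big|\le|\hat p_z-p_z|+\sup_r|\hat H(z,r)-H(z,r)|.\tag{15}$$

Also $\sum_z\mathbb E|\hat p_z-p_z|\le\sqrt{S/k}$. By (11), (13) and (14), the sum of (15) over $z$ has expectation at most $6\sqrt{S/k}+2\beta_\tau$.

Finally, with the training held fixed, $H(z,r)/p_z=\mathbb P(\tilde\rho_t>r\mid Z_t=z)$. The variable $\tilde\rho_t$ is a function of $W_{>t}$ and independent random numbers. By (1), conditioning on $\mathcal F_t$ in place of $Z_t$ changes its survival function by at most $\beta_t$ in expected supremum norm. Adding the two bounds proves the lemma. ∎

### Proof of Lemma 5

We keep the notation of the previous proof. Since $\beta=0$, we may take $H'=\hat H$.

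By the Chernoff bound, $|\hat f_y-f_y|\le af_y$ for all $y$, except with probability at most $2S\exp(-k\lambda a^2/3)$. This event belongs to $\mathcal G$, and we work on it. By (12), $|\bar H(z,r)-H(z,r)|\le ap_z$ and $\bar H(z,r)\le2p_z$.

Fix $z$ with $p_z\ge\lambda$. Regard $\bar H(z,\cdot)$ and $\hat H(z,\cdot)$ as the tails of two measures. For any interval determined by $\mathcal G$, Bernstein's inequality shows that their masses differ by more than $ap_z$ with conditional probability at most

$$2\exp\Big(-\frac{(kap_z)^2}{2(2kp_z+kap_z/3)}\Big)\le2\exp(-k\lambda a^2/5).$$

Take the quantiles of the first measure at the positive multiples of $ap_z$. There are at most $2/a$ of them, and they cut the line into open intervals of mass at most $ap_z$. Apply the last bound to the open and closed upper half-lines at these points, and to the whole line. These are at most $5/a$ sets.

If none of them deviates by more than $ap_z$, monotonicity gives $\sup_r|\hat H(z,r)-\bar H(z,r)|\le2ap_z$. Then $\sup_r|\hat H(z,r)-H(z,r)|\le3ap_z$ and $|\hat p_z-p_z|\le2ap_z$. By (15) and $\beta_t=0$, we obtain $\epsilon_t\le5a$ on $\{Z_t=z\}$. A union bound over $z$ gives the stated probability. ∎

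### Proof of Lemma 6

Let $\hat u_t=R_t-R_{t-1}$ be the executed flow, and let $R_t^*$ be the levels under $u^*$. If coordinate $i$ is clipped at zero, then $\hat u_{t,i}>u_{t,i}$, $R^*_{t,i}\ge R_{t,i}$ and $\mu_{t,i}=L$. If it is clipped at $B_i$, then $\hat u_{t,i}<u_{t,i}$, $R^*_{t,i}\le R_{t,i}$ and $\mu_{t,i}=0$.

By (A2), $C_t(u_t)-C_t(\hat u_t)\le\mu_t\cdot(\hat u_t-u_t)$. Together with concavity, this gives

$$C_t(u_t^*)-C_t(\hat u_t)\le g_t\cdot(u_t^*-u_t)+\mu_t\cdot(\hat u_t-u_t).\tag{16}$$

The same observations give

$$\mu_{t+1}\cdot(R_t^*-R_t)\le\mu_t\cdot(R_t^*-R_t)=\mu_t\cdot(R_{t-1}^*-R_{t-1})+\mu_t\cdot(u_t^*-\hat u_t).$$

Since $R_0^*=R_0$, it follows that

$$V_T(R_T^*)-V_T(R_T)\le\mu_{T+1}\cdot(R_T^*-R_T)\le\sum_t\mu_t\cdot(u_t^*-\hat u_t).$$

Adding (16) over all periods proves the lemma. ∎

## References

Bossy, M. and Talay, D. (1997), 'A stochastic particle method for the McKean–Vlasov and the Burgers equation', *Mathematics of Computation* **66**, 157–192.

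Brown, D. B., Smith, J. E. and Sun, P. (2010), 'Information relaxations and duality in stochastic dynamic programs', *Operations Research* **58**(4), 785–801.

Cetin, S., Chen, Y. and Goldberg, D. A. (2025), 'Online stochastic packing and combinatorial allocation with general correlations', arXiv:2508.13458.

Chan, T.-H. H., Shi, E. and Song, D. (2011), 'Private and continual release of statistics', *ACM Transactions on Information and System Security* **14**(3), article 26.

Domingues, O. D., Ménard, P., Kaufmann, E. and Valko, M. (2021), 'Episodic reinforcement learning in finite MDPs: Minimax lower bounds revisited', *Algorithmic Learning Theory*.

Dwork, C., Naor, M., Pitassi, T. and Rothblum, G. N. (2010), 'Differential privacy under continual observation', *ACM Symposium on Theory of Computing*, 715–724.

Halman, N. and Nannicini, G. (2019), 'Toward breaking the curse of dimensionality: An FPTAS for stochastic dynamic programs with multidimensional actions and scalar states', *SIAM Journal on Optimization* **29**(2), 1131–1163.

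Leclère, V. (2026), 'SDDP has polynomial iteration complexity in the horizon', arXiv:2610.12713.

Liang, H., Cheng, J., Sinclair, S. R. and Du, Y. (2026), 'Is pure exploitation sufficient in exogenous MDPs with linear function approximation?', arXiv:2601.20694.

Longstaff, F. A. and Schwartz, E. S. (2001), 'Valuing American options by simulation: A simple least-squares approach', *Review of Financial Studies* **14**(1), 113–147.

Ludkovski, M. and Maheshwari, A. (2018), 'Simulation methods for stochastic storage problems: A statistical learning perspective', arXiv:1803.11309.

Nascimento, J. M. and Powell, W. B. (2012), 'An optimal approximate dynamic programming algorithm for the economic dispatch problem with grid-level storage', manuscript, Princeton University. Published as 'An optimal approximate dynamic programming algorithm for concave, scalar storage problems with vector-valued controls', *IEEE Transactions on Automatic Control* **58**(12), 2013.

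Qin, H., Simchi-Levi, D. and Zhu, R. (2026), 'Information limits of multistage inventory control: Learning, valuation, and censoring', arXiv:2609.37380.

Read, E. G. and George, J. A. (1990), 'Dual dynamic programming for linear production/inventory systems', *Computers and Mathematics with Applications* **19**(11), 29–42.

Tsybakov, A. B. (2009), *Introduction to Nonparametric Estimation*, Springer, New York.

Xie, Y., Ma, W. and Xin, L. (2024), 'VC theory for inventory policies', arXiv:2404.11509.

Xu, B., Botterud, A. and Korpås, M. (2019), 'Operational valuation for energy storage under multi-stage price uncertainties', arXiv:1910.09149.

Zhang, J. and Jaillet, P. (2025), 'Efficient online mirror descent stochastic approximation for multi-stage stochastic programming', arXiv:2506.15392.

Zinkevich, M. (2003), 'Online convex programming and generalized infinitesimal gradient ascent', *International Conference on Machine Learning*, 928–936.
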